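\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\T{{\mathbb T}}
\def\cD{{\mathcal D}}
\def\cF{{\mathcal F}}
\def\cH{{\mathcal H}}
\def\cI{{\mathcal I}}
\def\cK{{\mathcal K}}
\def\cQ{{\mathcal Q}}
\def\cT{{\mathcal T}}
\def\cY{{\mathcal Y}}
\def\TV{{\rm TV}}
\def\osc{{\rm osc}\,}
\def\dist{{\rm dist}}
\def\vrho{\varrho}
\def\eps{\varepsilon}

\begin{document}

\title[Capped total variation from $\ell_0$ penalty functions]{Capped Total Variation from Multilevel $\ell_0$ Penalty Functions for B-Spline Framelet Based Image Restoration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang, Dong and Lu restore images by penalizing the $\ell_0$ ``norm'' of their framelet coefficients, and compute with a quadratic penalty function of this model. We determine the regularity that this penalty function imposes, for two-dimensional periodic images, B-spline framelets of any order, and weights proportional to $4^{-l}$ at level $l$. When all levels are used, the regularizer is equivalent to the Moreau envelope of a capped total variation, uniformly in the resolution and up to one logarithm of the ratio of contrast to threshold. For orders at least two it follows that a function has bounded variation if and only if its framelet coefficients lie in weak $\ell_1$, and that the sorted coefficients determine its Rudin--Osher--Fatemi energy up to constants. We then let the resolution $N$ grow, with both parameters proportional to $N$ and with $L$ levels, where $4^L/N\to\infty$. The regularizer $\Gamma$-converges to a functional that is an anisotropic total variation away from edges and charges each edge a bounded amount per unit length.
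\end{abstract}

\maketitle

\section{Introduction}

Image restoration has two aims that are hard to reconcile. Edges should come out sharp, and the regions between them should be free of noise and oscillation. A regularizer sets the balance between the two, but for regularizers defined through a transform the balance is seldom visible in the formula. This paper determines it for a regularizer that counts wavelet frame coefficients.

\subsection{Image Restoration}

An image is a real function $u$ on the periodic grid $\Z_N^2$, where $N$ is a power of two. One observes $f=Au+\eta$, with $A$ linear and $\eta$ noise, and wishes to recover $u$. Write $\partial_iu(x)=u(x)-u(x-e_i)$. The Rudin--Osher--Fatemi (ROF) model \cite{ROF}, in its anisotropic form, penalizes
\[
\TV(u)=\sum_{x}\sum_{i=1,2}|\partial_iu(x)|.
\]
It accepts gradual shading and suppresses oscillations, but it charges an edge in proportion to its height and so reduces contrast \cite{Me}. The Potts, or piecewise constant Mumford--Shah, model \cite{MS} charges only the length of an edge, but it admits no shading.

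Wavelet frames were linked to such variational models by Cai, Dong, Osher and Shen \cite{CDOS}. They showed that suitably weighted $\ell_1$-norms of framelet coefficients converge to the $L_1$-norms of derivatives as the resolution grows. More general convex models are treated in \cite{DSX}.

\subsection{Wavelet Frame Based Approaches}

Fix an order $r\ge1$. Up to shifts and signs, the B-spline framelets of Ron and Shen \cite{RS} have the masks
\[
m_i(z)=\binom ri^{1/2}\Big(\frac{1+z}2\Big)^{r-i}\Big(\frac{1-z}2\Big)^i,\qquad 0\le i\le r.
\]
The orders $r=1,2,4$ give the Haar, piecewise linear and piecewise cubic framelets. In two dimensions put $m_b(z_1,z_2)=m_{b_1}(z_1)m_{b_2}(z_2)$, and let $\cI=\{0,\dots,r\}^2\setminus\{0\}$ index the high-pass bands. We let $z_i$ act as the shift $(z_iu)(x)=u(x+e_i)$ and define
\[
\beta_k(z)=2^{-k}\sum_{j=0}^{2^k-1}z^j,\qquad a_k=\beta_k(z_1)^r\beta_k(z_2)^r,\qquad
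W_{l,b}=m_b\big(z_1^{2^{l-1}},z_2^{2^{l-1}}\big)\,a_{l-1}.
\]
The undecimated transform $W$ with $L\le\log_2N$ levels consists of the $W_{l,b}$, $1\le l\le L$, $b\in\cI$, and the low-pass band $a_L$. It satisfies $W^\top W=I$.

Zhang, Dong and Lu \cite{ZDL} proposed to penalize the number of nonzero entries of $Wu$. Their algorithm is the penalty decomposition (PD) method of \cite{LZ}. It applies block coordinate descent (BCD) to
\begin{equation}\label{pen}
p_\vrho(u,\alpha)=\frac12\|Au-f\|_2^2+\sum_{l,b}\lambda_l\|\alpha_{l,b}\|_0+\frac\vrho2\|Wu-\alpha\|_2^2,
\end{equation}
with $u$ in a convex set $\cY$, for finitely many increasing values of $\vrho$. The penalty function \eqref{pen} is our subject. We leave the low-pass band unpenalized and take $\lambda_l=4^{-l}\lambda$, which follows the decay of the variance of white noise across the levels.

\subsection{Motivations and Contributions}

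The authors of \cite{ZDL} asked what is gained by passing from $\ell_1$ to $\ell_0$. They argued heuristically, and observed in experiments, that their method gives both sharp edges and smooth regions. It is not clear why counting coefficients should produce any smoothness. In an orthonormal basis, a single basis function of huge amplitude costs no more than a moderate one.

The closest earlier result is due to Cohen, DeVore, Petrushev and Xu \cite{CDPX}, and was extended by Cohen, Dahmen, Daubechies and DeVore \cite{CDDD}. It says that the wavelet coefficients of a planar $BV$ function lie in weak $\ell_1$. For wavelet bases the converse fails. Garrig\'os, Seeger and Ullrich \cite{GSU} characterized $BV(\R)$ with an oversampled Haar system. Their norm is a supremum over levels of $\ell_1$-sums, so it is not a count. Counts of large \emph{difference quotients} do characterize $BV$ \cite{BVY,BSVY}, and $\Gamma$-limits of functionals of this kind are studied in \cite{BN,Lin}. These results suggested ours. They use the differences between all pairs of points, however, whereas a frame coefficient is an average in which cancellation can occur.

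Two further works concern truncation. Truncated squares of finite differences at a single scale converge to a Mumford--Shah functional, whose bulk term is quadratic \cite{Ch}. Dong, Lin, Shen and Xie \cite{DLSX} designed a two-scale truncated framelet model whose limit, in the $SBV$ norm topology, is total variation plus edge length. Its total variation term comes from an $\ell_1$-sum built into the model. There is no such sum in \eqref{pen}. We show that total variation arises nonetheless, from the redundancy of the frame and the summation over levels.

\subsection*{Contributions}
Put $\tau=\sqrt{2\lambda/\vrho}$. In the setting above we prove the following.
\begin{itemize}
\item[1)] With all $\log_2N$ levels, the regularizer in \eqref{pen} is equivalent to the Moreau envelope of the capped total variation $\sum\min(\tau,|\partial_iu|)$. The constants depend only on $r$, apart from a factor $\log(2+\osc u/\tau)$ in the upper bound (Theorem \ref{equiv}). Hence, for every $A$ with $\|A\|^2\le\vrho$, one convex problem minimizes \eqref{pen} over a box of width $M$ to within a factor $C(1+M/\tau)$ (Corollary \ref{convex}).
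\item[2)] For $r\ge2$, the total variation of a function in $L_2(\T^2)$ is equivalent to the weak $\ell_1$ quasi-norm of its framelet coefficients. Its ROF energy with any parameter $t$ is equivalent to $\sum_\psi\min(t^2,\langle u,\psi\rangle^2)$ (Theorem \ref{BV}).
\item[3)] If $\lambda$ and $\vrho$ are proportional to $N$ and $4^L/N\to\infty$, the regularizer $\Gamma$-converges. The limit is an anisotropic total variation on the diffuse part of $Du$, plus a jump energy with density comparable to $\min(|u^+-u^-|,\tau)$ (Theorem \ref{gamma}). Global minimizers converge along subsequences if $A$ is bounded below or $\cY$ is an $L_2$-ball. In the first case, the limit model restores noiseless piecewise constant images with an error that tends to zero as their contrast grows (Corollary \ref{minimizers}).
\end{itemize}

Section \ref{finite} proves 1) and 2), and Section \ref{limit} proves 3).

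\section{Model and Equivalence Theorems}\label{finite}

We first fix some notation. The letters $c$ and $C$ denote positive constants that depend only on $r$, unless a subscript shows otherwise. Images are extended periodically to $\Z^2$, and $\osc u=\max u-\min u$. We write $\bar u$ for the function on $\T^2=\R^2/\Z^2$ that equals $u(x)$ on $(x+[0,1)^2)/N$. Thus
\[
\|\bar u\|_{L_2}=\|u\|_2/N,\qquad |D\bar u|(\T^2)=\TV(u)/N.
\]
For standard facts on $BV$ functions we refer to \cite{AFP}.

\subsection{Model}

Minimizing \eqref{pen} over $\alpha$ gives
\begin{gather*}
P(u)=\frac12\|Au-f\|_2^2+\frac\vrho2E^L_\tau(u),\\
E^L_\tau(u)=\sum_{l=1}^L\sum_{b\in\cI}\sum_{x\in\Z_N^2}\min\big(4^{-l}\tau^2,|W_{l,b}u(x)|^2\big).
\end{gather*}
We write $E_\tau$ when $L=\log_2N$. Higher levels vanish on periodic images, and
\begin{equation}\label{levels}
0\le E_\tau(u)-E_\tau^L(u)\le C\tau^2N^24^{-L}.
\end{equation}
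We have $W_{l,b}u(x)=\sum_y\Psi_{l,b}(y)u(x+y)$, where the kernel satisfies
\begin{equation}\label{kernel}
{\rm supp}\,\Psi_{l,b}\subset[0,r2^l)^2,\qquad|\Psi_{l,b}|\le C4^{-l},\qquad\sum_y\Psi_{l,b}(y)=0.
\end{equation}

The \emph{decimated coefficients} of $u$ are the numbers $2^lW_{l,b}u(x)$, where $1\le l\le\log_2N$, $b\in\cI$ and $x\in2^l\Z^2$ modulo $N$. They are the inner products of $u$ with the periodizations of $2^l\Psi_{l,b}(\cdot-x)$, which we call \emph{atoms}. By the unitary extension principle \cite{RS}, the atoms and the normalized constant form a tight frame. Let $D_\tau(u)$ be the sum of $\min(\tau^2,\alpha^2)$ over the decimated coefficients $\alpha$ of $u$. As in cycle spinning \cite{CD},
\begin{equation}\label{spin}
E_\tau(u)=N^{-2}\sum_{s\in\Z_N^2}D_\tau(u(\cdot+s)).
\end{equation}
Both $E_\tau$ and $D_\tau$ are unchanged by adding constants, and both satisfy
\begin{equation}\label{basic}
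E_\tau(u)\le\|u\|_2^2,\qquad E_\tau(u+v)\le2E_\tau(u)+2E_\tau(v).
\end{equation}
We shall compare them with
\[
V_\tau(v)=\sum_x\sum_{i=1,2}\min(\tau,|\partial_iv(x)|),\qquad
K_\tau(u)=\min_v\big\{\|u-v\|_2^2+\tau V_\tau(v)\big\}.
\]
By truncation, the minimizer can be taken with values in $[\min u,\max u]$. We have $E_\tau(u)=\tau^2E_1(u/\tau)$, and likewise for $D_\tau$ and $K_\tau$. We omit the subscript when $\tau=1$.

\subsection{An Inverse Estimate}

The next lemma is where redundancy enters. It says that an image built from few atoms must still have many large coefficients if its variation is large. The partition into differences of dyadic squares in Step 2 is borrowed from \cite{CDPX}.

\begin{lemma}\label{inverse}
Let $v$ be a constant plus a linear combination of $n$ atoms. Then $V(v)\le C(n+E(v))$. If $r\ge2$, then also $V(v)\le C(n+D(v))$.
\end{lemma}

\begin{proof}
We may assume $n\ge1$. By symmetry it suffices to bound $\sum_x\min(1,|\partial_1v(x)|)$.

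\emph{Step 1: averages of $\partial_1v$.} For $0\le k<\log_2N$ put
\begin{equation}\label{flux}
d_k=2^k(z_1^{2^k}-1)a_kv=4^k\beta_k(z_1)a_kz_1\,\partial_1v.
\end{equation}
Thus $4^{-k}d_k(x)$ is an average of $\partial_1v$, with nonnegative weights, over the window $x+[0,(r+1)2^k]^2$.

The masks $m_b$, $b\in\cI$, span the polynomials of degree at most $r$ in each variable that vanish at $(1,1)$. One such polynomial is $z_1-1$. If $r\ge2$, so is $z^e(z_1-1)$ for each $e\in\{0,1\}^2$. Therefore $d_k(x)$ is a fixed linear combination of the numbers $2^{k+1}W_{k+1,b}v(x)$, and for $r\ge2$ so is $d_k(x+2^ke)$. It follows that
\begin{align*}
G&:=\sum_k\sum_{x}4^{-k}\min(1,d_k(x)^2)\le CE(v),\\
G'&:=\sum_k\sum_{x\in2^k\Z^2}\min(1,d_k(x)^2)\le CD(v)\qquad(r\ge2),
\end{align*}
where $x$ is taken modulo $N$.

\emph{Step 2: a partition.} An atom of level $k+1$ is a combination of at most $C$ translates, by points of $2^k\Z^2$, of the kernel of $a_k$. For $1\le j\le r$, the coefficient sequence of $(1-z^{2^k})^r/(1-z)^j$ is a polynomial of degree less than $j$ on each dyadic interval of length $2^k$. For $j=0$ it is supported on $2^k\Z$. Hence
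\[
\partial_1v=\sum_{Q\in\cQ}p_Q1_Q,
\]
where $\cQ$ is a family of at most $Cn$ dyadic subsquares of $[0,N)^2$. For $r\ge2$, each $p_Q$ is a polynomial of degree less than $r$ in each variable. For $r=1$, it is a multiple of the indicator of the left column of $Q$.

Add to $\cQ$ the square $[0,N)^2$ and the smallest common dyadic ancestor of each pair of members. The resulting family $\cT$ is closed under smallest common ancestors, and $\#\cT\le2\#\cQ+1$. So a dyadic square that contains members of $\cT$ contains a largest one, which contains all the others.

For $I\in\cT$ and a child $B$ of $I$, let $B'$ be the largest member of $\cT$ in $B$, or the empty set if there is none. The nonempty sets $B\setminus B'$, together with the single pixels in $\cT$, partition the grid into at most $Cn$ pieces. On $B\setminus B'$ only the squares $Q\supset I$ contribute to $\partial_1v$. A single pixel contributes at most $1$ to our sum, so consider a piece for which $B$ has side $\ell\ge2$. One of the two left children of $B$ lies in the piece; call it $S$. These squares $S$ are pairwise disjoint.

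\emph{Step 3: the case $r\ge2$.} On the piece, $\partial_1v$ equals a polynomial $p$. Let $M$ be the supremum of $|p|$ on the real square $B$; we may assume $M>0$. By the equivalence of norms on polynomials, $\sup_S|p|\ge cM$ and $|\nabla p|\le CM/\ell$ on $B$. So $S$ contains a square $S'$ of side $c\ell$ on which $p$ has one sign and $|p|\ge cM$.

Let $k\ge0$ be the least integer with $4^kM\ge1$. The piece contributes at most $\ell^2\min(1,M)\le4\ell^24^{-k}$. Fix a sufficiently small $c_0=c_0(r)$. If $2^k\ge c_0\ell$, the contribution is at most $C$. Otherwise at least $c\ell^2$ points $x$, and at least $c\ell^24^{-k}$ points $x\in2^k\Z^2$, have their window inside $S'$. At these points $|d_k(x)|\ge c4^kM\ge c$. The terms with $x\in S$ therefore add at least $c\ell^24^{-k}$ to each of $G$ and $G'$. Summing over the pieces proves both assertions.

\emph{Step 4: the case $r=1$.} On the piece, $\partial_1v$ equals a number $M$ on the left column of $B$ and vanishes elsewhere. Assume $M\ne0$, and let $k\ge0$ be least with $2^k|M|\ge1$. The piece contributes at most $2\ell2^{-k}$, which is at most $8$ if $2^k>\ell/4$. Otherwise, consider the $\ell2^{-k-2}$ dyadic squares $U^+\subset S$ of side $2^{k+1}$ along the left side of $S$. It suffices to show that the total number of such squares, over all pieces, is at most $4G+\#\cT$.

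Let $U^-$ be the dyadic square of the same size immediately to the left of $U^+$. Suppose first that $U^-$ contains no member of $\cT$. Then $\partial_1v$ vanishes on $U^-$, except possibly on its left column. Let $x$ lie in the lower half of $U^-$, at distance $y$ from the left column of $U^+$, with $|y-2^k|\le2^{k-1}$. By \eqref{flux},
\[
|d_k(x)|=|M|\,(2^k-|y-2^k|)\ge1/2.
\]
There are at least $4^k$ such points, and they add at least $1/4$ to $G$. The pair $(k,x)$ determines $U^+$, so there are at most $4G$ squares of this kind.

To each remaining $U^-$ assign the largest member of $\cT$ that it contains. We claim that this map is injective. If not, two squares $U_2^-\subsetneq U_1^-$ have the same image. The square $U_2^+$ lies in $U_1^+$ or in $U_1^-$. In the first case $S_1=S_2$, so the two squares have the same size, a contradiction. In the second case the left column of $B_2$ meets $U_1^-$ outside the left column of $U_1^-$. This forces $B_2\subsetneq U_1^-$, so its parent $I_2\in\cT$ lies in $U_1^-$. Then $I_2$ lies in the common image, and hence in $U_2^-$. This is impossible because $I_2\supset U_2^+$.
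\end{proof}

\subsection{Equivalence with Capped Total Variation}

For the opposite estimate we need a known inequality. For a square $Q$ of side $\ell$, put $\omega_Q(v)=\ell^{-1}\int_Q|v-v_Q|$, where $v_Q$ is the mean. For $v\in BV(\R^2)$ and $t>0$, at most $C|Dv|(\R^2)/t$ dyadic squares satisfy $\omega_Q(v)>t$ \cite[Theorem 4.1]{CDDD}. The same holds for the one-third shifts of the dyadic grid; see \cite[Theorem 1.1]{Li} with $p=1$, $\beta=0$ and constant weight. Both statements pass from $W^{1,1}$ to $BV$ by mollification.

Every square lies in a shifted dyadic square of comparable size. For $v\in BV(\T^2)$ we subtract the mean, multiply the periodic extension by a fixed cutoff, and use the Poincar\'e inequality. This gives
\begin{equation}\label{weak}
\#\{Q\subset[0,1)^2\text{ dyadic}:\ \omega_{2rQ}(v)>t\}\le C|Dv|(\T^2)/t,
\end{equation}
where $2rQ$ is the concentric dilate of $Q$.

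\begin{theorem}\label{equiv}
For every $r\ge1$, every image $u$ and every $\tau>0$,
\begin{equation}\label{main}
c\,K_\tau(u)\le E_\tau(u)\le C\log\Big(2+\frac{\osc u}\tau\Big)K_\tau(u),
\end{equation}
and $E_\tau(u)\le C\tau\TV(u)$. If $r\ge2$, the same holds with $D_\tau$ in place of $E_\tau$.
\end{theorem}

\begin{proof}
We may take $\tau=1$. For the lower bound, \eqref{spin} allows us to translate $u$ so that $D(u)\le E(u)$. Let $v$ be the image synthesized from the mean of $u$ and its decimated coefficients of modulus greater than $1$. The number of these coefficients is at most $D(u)$. Since the frame is tight, $\|u-v\|_2^2\le D(u)$. By \eqref{basic}, $E(v)\le4E(u)$, and Lemma \ref{inverse} gives
\[
\|u-v\|_2^2+V(v)\le CE(u).
\]
For $r\ge2$ the same argument, without the translation, gives $K(u)\le CD(u)$.

By \eqref{spin}, it suffices to prove the upper bounds for $D$; here $r\ge1$ is arbitrary. By \eqref{kernel}, a decimated coefficient of an image $v$ is at most $C\omega_{2rQ}(N\bar v)$ in modulus, where $Q=(x+[0,2^l)^2)/N$. So by \eqref{weak} at most $C\,\TV(v)/t$ coefficients exceed $t$. Integrating against $2t\,dt$ over $(0,1)$ gives
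\begin{equation}\label{DTV}
D(v)\le C\,\TV(v).
\end{equation}

Now let $M=\osc u$, and let $v$ attain $K(u)$ with $\osc v\le M$. Put $q=\lfloor v+\theta\rfloor$. If $\theta$ is uniform in $[0,1)$, then $\partial_iq(x)\ne0$ with probability at most $\min(1,|\partial_iv(x)|)$. Fix $\theta$ so that $q$ has at most $V(v)$ nonzero differences. The differences of $v-q$ are at most $1$ in modulus, and they equal those of $v$ wherever $q$ does not jump. Hence $\TV(v-q)\le2V(v)$, and $D(v-q)\le CV(v)$ by \eqref{DTV}.

It remains to bound $D(q)$. Suppose that $q$ has $n_x$ jumps inside the window $x+[0,r2^l)^2$. Then $q$ is constant on the window apart from at most $n_x^2$ pixels. This is trivial if $n_x\ge r2^l$. Otherwise some row and some column have no jump, and all such rows and columns carry the same value. By \eqref{kernel}, the corresponding decimated coefficients satisfy $|\alpha|\le C2^{-l}(M+1)n_x^2$. Therefore
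\[
\min(1,\alpha^2)\le\min(1,|\alpha|^{1/2})\le Cn_x\min\big(1,(2^{-l}(M+1))^{1/2}\big).
\]
At each level $\sum_xn_x\le CV(v)$. Summing over $l$ gives $D(q)\le C\log(2+M)V(v)$. Finally, apply \eqref{basic} to $u=(u-v)+(v-q)+q$.
\end{proof}

\begin{remark}
The logarithm cannot be dropped in general. For $r=1$ and a single pixel of height $M$, $2\le M\le N$, we have $K\le4$, while $E=3\sum_l\min(1,4^{-l}M^2)\ge c\log M$.
\end{remark}

Theorem \ref{equiv} does not involve $A$, so it applies however ill-conditioned the problem is.

\begin{corollary}\label{convex}
Let $L=\log_2N$, $\cY=\{u:0\le u\le M\}$ and $\vrho\ge\|A\|^2$. Let $u^*$ minimize the convex function
\[
P_{\rm ROF}(u)=\tfrac12\|Au-f\|_2^2+\sqrt{\lambda\vrho/2}\;\TV(u)
\]
over $\cY$. Then $P(u^*)\le C(1+M/\tau)\min_\cY P$.
\end{corollary}

\begin{proof}
Since $\sqrt{\lambda\vrho/2}=\vrho\tau/2$, Theorem \ref{equiv} gives $P\le CP_{\rm ROF}$. Given $u\in\cY$, let $v\in\cY$ attain $K_\tau(u)$. Then $\TV(v)\le(1+M/\tau)V_\tau(v)$ and
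\[
\tfrac12\|Av-f\|_2^2\le\|Au-f\|_2^2+\vrho\|u-v\|_2^2.
\]
By \eqref{main}, $P_{\rm ROF}(u^*)\le P_{\rm ROF}(v)\le C(1+M/\tau)P(u)$.
\end{proof}

The BCD method never increases $p_\vrho$. If it is started from the hard thresholded coefficients of $u^*$, all its iterates satisfy the same bound.

\subsection{A Characterization of $BV$}

Let $\phi$ be the tensor product B-spline of order $r$ on $[0,r]^2$. Put $\psi_b=4\sum_ym_b[y]\,\phi(2\cdot-y)$, where $m_b[y]$ are the coefficients of $m_b$. Let $X$ be the family of periodizations of $2^j\psi_b(2^j\cdot-k)$, for $j\ge0$, $k\in\Z^2_{2^j}$ and $b\in\cI$. Together with the constant $1$, it is a tight frame of $L_2(\T^2)$. Define
\begin{gather*}
n_u(t)=\#\{\psi\in X:|\langle u,\psi\rangle|>t\},\qquad
\cD_t(u)=\sum_{\psi\in X}\min(t^2,\langle u,\psi\rangle^2),\\
\cK_t(u)=\min_v\big\{\|u-v\|_{L_2}^2+t|Dv|(\T^2)\big\}.
\end{gather*}
Thus $\cK_t(u)$ is the minimum ROF energy for the datum $u$.

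\begin{theorem}\label{BV}
Let $r\ge2$ and $u\in L_2(\T^2)$. Then
\begin{gather}
c\,\cK_t(u)\le\cD_t(u)\le C\,\cK_t(u)\qquad\text{for all }t>0,\label{Kfun}\\
c\,|Du|(\T^2)\le\sup_{t>0}t\,n_u(t)\le C\,|Du|(\T^2),\label{wl1}
\end{gather}
where $|Du|(\T^2)=\infty$ if $u\notin BV$. If $u\in BV$, then for all sufficiently large $k$ the $k$th largest of the numbers $|\langle u,\psi\rangle|$ lies between $c|Du|(\T^2)/k$ and $C|Du|(\T^2)/k$.
\end{theorem}

\begin{proof}
Each $|\langle v,\psi\rangle|$ is at most $C\omega_{2rQ}(v)$ for the corresponding dyadic square $Q$. So \eqref{weak} gives the upper bound in \eqref{wl1}. Since
\begin{equation}\label{layer}
\cD_t(v)=2\int_0^ts\,n_v(s)\,ds,
\end{equation}
we get $\cD_t(u)\le2\|u-v\|_{L_2}^2+Ct|Dv|(\T^2)$. This is the upper bound in \eqref{Kfun}.

For the lower bound consider the image $u_N(k)=N\int_{\R^2}u(x)\phi(Nx-k)\,dx$. By the refinement equations, its decimated coefficients are the $\langle u,\psi\rangle$ with $2^j<N$. Hence $D_t(u_N)\le\cD_t(u)$. The functions $N\bar u_N$ are local averages of $u$ and converge to $u$ in $L_2$. Also $\max|u_N|\to0$, by the Cauchy--Schwarz inequality and the absolute continuity of $\int u^2$. Let $v_N$ attain $K_t(u_N)$ with $\osc v_N\le\osc u_N$. For large $N$ we have $V_t(v_N)=\TV(v_N)$, and Theorem \ref{equiv} gives
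\[
\|N\bar u_N-N\bar v_N\|_{L_2}^2+t|D(N\bar v_N)|(\T^2)\le C\cD_t(u).
\]
Letting $N\to\infty$ proves \eqref{Kfun}.

By the lower semicontinuity of total variation, $\cK_t(u)/t\to|Du|(\T^2)$ as $t\to0$. With \eqref{Kfun} and \eqref{layer}, this gives the lower bound in \eqref{wl1}. If $u\in BV$, it also gives, for small $t$ and any $\eps\in(0,1)$,
\[
ct|Du|(\T^2)\le\cD_t(u)\le C\eps t|Du|(\T^2)+t^2n_u(\eps t).
\]
Taking $\eps=c/(2C)$, we find $n_u(s)\ge c|Du|(\T^2)/s$ for all small $s$. Together with \eqref{wl1}, this is the last assertion.
\end{proof}

\begin{remark}
No orthonormal basis satisfies \eqref{Kfun}. If $u=M\psi$ for a nonconstant basis function $\psi$, then $\cD_t(u)\le t^2$, whereas $\cK_t(u)\to\infty$ as $M\to\infty$. In particular the hypothesis $r\ge2$ is needed, because for $r=1$ the frame is the Haar basis.
\end{remark}

\section{Convergence of the Penalty Model}\label{limit}

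We now let $N\to\infty$ and identify an image $u$ with $\bar u$. If the parameters in \eqref{pen} are $\lambda N$ and $\vrho N$, then $\tau$ is a fixed gray level, and the regularizer per pixel is $\frac\vrho2N^{-1}E^L_\tau$.

\subsection{The Limit Model}

For any $w:\Z^2\to\R$ and $S\subset\R^2$ put
\[
e(w,x)=\sum_{l\ge1}\sum_{b\in\cI}\min\big(4^{-l},|W_{l,b}w(x)|^2\big),\qquad E(w;S)=\sum_{x\in S\cap\Z^2}e(w,x).
\]
For a unit vector $\nu$, let $\chi_\nu$ be the indicator of $\{x\cdot\nu>0\}$. Let $Q_R$ be the open square of side $R$, centered at $0$, with two sides parallel to $\nu$. For $h\ge0$ define
\begin{gather*}
\gamma_R(h,\nu)=\inf\big\{E(w;Q_{R+\sqrt R}):\ w=h\chi_\nu\text{ outside }Q_R\big\},\\
g(h,\nu)=\liminf_{R\to\infty}\frac{\gamma_R(h,\nu)}R,\qquad\Phi(\nu)=\sup_{h>0}\frac{g(h,\nu)}h.
\end{gather*}
We extend $\Phi$ to $\R^2$ by positive homogeneity. The level $l$ coefficients of $h\chi_\nu$ are at most $Ch$ and vanish beyond distance $C2^l$ from the line $x\cdot\nu=0$. Hence
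\begin{equation}\label{gup}
g(h,\nu)\le C\sum_{l\ge1}2^l\min(4^{-l},h^2)\le C\min(h,1).
\end{equation}

For $u\in BV(\T^2)$, let $J_u$ be the jump set, $[u]>0$ the height of the jump, and $\nu_u$ the normal pointing to the higher side. Let $D^du$ be the diffuse part of $Du$, that is, the sum of its absolutely continuous and Cantor parts. The limit functional is
\begin{equation}\label{F}
\cF_\tau(u)=\tau\int_{\T^2}\Phi\Big(\frac{dD^du}{d|D^du|}\Big)\,d|D^du|+\tau^2\int_{J_u}g\Big(\frac{[u]}\tau,\nu_u\Big)\,d\cH^1.
\end{equation}
Let $T_M$ denote truncation to $[-M,M]$. For general $u\in L_1$ we put $\cF_\tau(u)=\sup_M\cF_\tau(T_Mu)$ if all $T_Mu$ are in $BV$, and $\cF_\tau(u)=\infty$ otherwise. We shall see that $g$ is nondecreasing in $h$. So $\cF_\tau(T_Mu)$ increases with $M$, and the two definitions agree on $BV$. Functionals of this form are known as cohesive fracture energies; see \cite{BBB,DT}.

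\subsection{Two Constructions}

We use the following consequence of \eqref{kernel} repeatedly. If $w-w'$ is constant on the ball of radius $d$ about $x$, then
\begin{equation}\label{local}
|e(w,x)-e(w',x)|\le C(1+d)^{-2}.
\end{equation}
Indeed, only levels with $2^l\ge cd$ can differ. To a sequence of images $u_N$ we attach the measures $\mu_N=N^{-1}\sum_{x\in\Z_N^2}e(u_N,x)\delta_{x/N}$ on $\T^2$. Their total mass is $N^{-1}E(u_N)$. We call a function \emph{polygonal} if it is constant on the cells of a finite polygonal partition.

\begin{lemma}\label{tile}
Let $u$ be polygonal and $\eps>0$. There are uniformly bounded images $u_N$, converging to $u$ in measure, such that for every closed $S\subset\T^2$,
\[
\limsup_N\mu_N(S)\le\int_{J_u\cap S}g([u],\nu_u)\,d\cH^1+\eps.
\]
\end{lemma}

\begin{proof}
Split $J_u$ into segments that meet only at endpoints. Consider a segment $\sigma$ with traces $a$ and $a+h$ and normal $\nu$. Choose a large $R$ and an admissible $w$ for which $E(w;Q_{R+\sqrt R})/R$ is close to $g(h,\nu)$. Mark points on $N\sigma$ at spacing $R+3\sqrt R$, and round them to lattice points $y_j$. Omit a number of them, independent of $N$, near each endpoint. For large $N$ the squares $y_j+Q_{R+2\sqrt R}$ from all segments are then disjoint, and each meets only its own segment. Put $u_N=a+w(\cdot-y_j)$ on these squares and $u_N(x)=u(x/N)$ elsewhere. The $u_N$ are uniformly bounded and converge to $u$ in measure.

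By \eqref{local}, the energy of $u_N$ in $y_j+Q_{R+\sqrt R}$ is at most
\[
E(w;Q_{R+\sqrt R})+CR\sum_{t\ge0}(\sqrt R+t)^{-2}\le E(w;Q_{R+\sqrt R})+C\sqrt R.
\]
At most $(N/R)(\cH^1(\sigma\cap S)+o(1))$ of these squares meet $NS$.

At any other site, \eqref{local} gives $e(u_N,x)\le C\sum_\sigma(1+d_\sigma(x))^{-2}$. Here $d_\sigma$ is the distance to the union of $N\sigma$ and its squares $y_j+Q_R$. Fix $\sigma$. The sites farther than $2R$ from $N\sigma$ contribute at most $C_uN/R$. The nearer sites form $O(N/R)$ blocks of diameter $O(R)$. Apart from a bounded number near the endpoints, each block contributes $O(\sqrt R)$. Indeed, its sites are at distance at least $\sqrt R/2$ from the squares $y_j+Q_R$, and those within $R/4$ of $N\sigma$ lie in gaps of width $O(\sqrt R)$. After division by $N$, all error terms are at most $C_uR^{-1/2}+o(1)$.
\end{proof}

The second construction goes the other way. It turns an arbitrary sequence into a competitor for $\gamma_R$.

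\begin{lemma}\label{compare}
Let $p>1$, let $u_N\to u\in BV$ in $L_p$, and let $\mu_N$ converge weakly to a finite measure $\mu$. Let $\Omega$ be an open rectangle with center $x_0$. Suppose its sides orthogonal to $\nu$ have length $s\le1/2$, and its other sides have length at most $s$. Put $\zeta=a+h\chi_\nu(\cdot-x_0)$, with $a\in\R$ and $h\ge0$. Then, with traces taken from inside,
\[
s\,g(h,\nu)\le\mu(\Omega)+C\int_{\partial\Omega}|u-\zeta|\,d\cH^1.
\]
\end{lemma}

\begin{proof}
Regard $\Omega$ as a subset of $\R^2$, and let $d$ be the distance to its complement. For small $\delta>0$ take a $\delta^{-1}$-Lipschitz cutoff $\xi$, with values in $[0,1]$, equal to $0$ where $d\le\delta$ and to $1$ where $d\ge2\delta$. Let $y_N$ be a lattice point nearest to $Nx_0$, and put
\[
\zeta_N=a+h\chi_\nu(\cdot-y_N),\qquad w_N=\xi(\cdot/N)\,u_N+(1-\xi(\cdot/N))\,\zeta_N.
\]
Then $w_N(\cdot+y_N)-a$ is admissible for $\gamma_R$ with $R=sN+2$. We estimate its energy.

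Let $\Lambda=\{\delta/2\le d\le3\delta\}$. By \eqref{local}, $e(w_N,x)$ is within $C(\delta N)^{-2}$ of $e(u_N,x)$ where $d(x/N)>3\delta$. It is within the same amount of $e(\zeta_N,x)$ where $d(x/N)<\delta/2$. For $x/N\in\Lambda$ write
\[
W_{l,b}w_N(x)=\xi(x/N)W_{l,b}u_N(x)+(1-\xi(x/N))W_{l,b}\zeta_N(x)+{\rm err}_{l,b}(x).
\]
Let $M_N(x)$ be the largest mean of $|u_N-\zeta_N|$ over the windows $x+[0,r2^l)^2$ with $2^l\le N^{3/4}$. For these levels, \eqref{kernel} gives $|{\rm err}_{l,b}(x)|\le C2^lM_N(x)/(\delta N)$. We now use the elementary inequality
\begin{equation}\label{linear}
\sum_{l\ge1}\min(4^{-l},4^lt^2)\le Ct\qquad(t\ge0).
\end{equation}
Bounding the remaining levels by $4^{-l}$, we obtain
\[
e(w_N,x)\le3e(u_N,x)+3e(\zeta_N,x)+\frac{CM_N(x)}{\delta N}+CN^{-3/2}.
\]

After rescaling, $u_N-\zeta_N\to u-\zeta$ locally in $L_p$, and the windows shrink to points. The Hardy--Littlewood maximal theorem and the Lebesgue differentiation theorem therefore give
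\[
\limsup_NN^{-2}\sum_{x/N\in\Lambda}M_N(x)\le C\int_\Lambda|u-\zeta|.
\]
Also $e(\zeta_N,x)\le C(1+|(x-y_N)\cdot\nu|)^{-2}$. Its sum over the sites of $y_N+Q_{R+\sqrt R}$ with $d(x/N)\le3\delta$ is thus at most $C\delta N+o(N)$. Altogether,
\[
s\,g(h,\nu)\le\mu(\Omega)+3\mu(\Lambda)+C\delta+\frac C\delta\int_\Lambda|u-\zeta|.
\]
As $\delta\to0$, we have $\mu(\Lambda)\to0$, and the upper limit of the last term is at most $C\int_{\partial\Omega}|u-\zeta|\,d\cH^1$.
\end{proof}

Inequality \eqref{linear} shows where total variation comes from. A slope $t$ per pixel has coefficients of size $2^lt$, and the sum of their truncated squares over the levels is of order $t$ for small $t$.

\begin{lemma}\label{density}
The function $g$ is continuous, even in $\nu$, and nondecreasing and subadditive in $h$. The function $\Phi$ is continuous, and
\[
c\min(h,1)\le g(h,\nu)\le C\min(h,1),\qquad\Phi(\nu)=\lim_{h\to0}g(h,\nu)/h.
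\]
\end{lemma}

\begin{proof}
Scaling $w$ shows that $\theta^2g(h,\nu)\le g(\theta h,\nu)\le g(h,\nu)$ for $0<\theta\le1$. With \eqref{gup}, this gives monotonicity and continuity in $h$.

Let $\Pi$ be a rectangle with a side whose inner normal is $\nu$. We apply Lemma \ref{compare} to subsequences of the sequences from Lemma \ref{tile}, in a small square centered on that side, and let $\eps\to0$.
\begin{itemize}
\item[(a)] Take $u=h1_\Pi$ and replace $u_N$ by $h-u_N$, which does not change $\mu_N$. This gives $g(h,-\nu)\le g(h,\nu)$, so $g$ is even.
\item[(b)] Take $u=h1_\Pi$ and orient the square by a vector $\nu'$ at a small angle $\vartheta$ to $\nu$. This gives $g(h,\nu')\le g(h,\nu)/\cos\vartheta+Ch\tan\vartheta$. By \eqref{gup}, $g(h,\cdot)/h$ is Lipschitz uniformly in $h$. So $g$ and $\Phi$ are continuous.
\item[(c)] Take two parallel steps of heights $h_1$ and $h_2$, and let their distance tend to zero. This gives $g(h_1+h_2,\nu)\le g(h_1,\nu)+g(h_2,\nu)$.
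\end{itemize}
By (c) and monotonicity, $g(H,\nu)\le\lceil H/h\rceil g(h,\nu)$. Letting $h\to0$ proves the formula for $\Phi$.

For the lower bound take $u_N\to h1_\Pi$ from Lemma \ref{tile}, and let $v_N$ attain $K(u_N)$. By Theorem \ref{equiv},
\begin{equation}\label{vN}
N\|u_N-v_N\|_{L_2}^2+N^{-1}V(v_N)\le CN^{-1}E(u_N).
\end{equation}
The truncation of $v_N$ to $[0,1]$ has total variation at most $V(v_N)/N$ on $\T^2$, and it converges to $\min(h,1)1_\Pi$. Hence
\[
\min(h,1)\,\cH^1(\partial\Pi)\le C\int_{\partial\Pi}g(h,\nu_u)\,d\cH^1.
\]
Now let the sides of $\Pi$ parallel to $\nu$ shrink to zero.
\end{proof}

\subsection{Convergence of the Energies}

Let $L=L_N\le\log_2N$. Define $F_N(u)=N^{-1}E_\tau^{L}(u)$ if $u$ is an $N\times N$ image, and $F_N(u)=\infty$ otherwise. Recall that $F_N$ \emph{$\Gamma$-converges} to $\cF_\tau$ if $\liminf F_N(u_N)\ge\cF_\tau(u)$ whenever $u_N\to u$, and if for each $u$ some sequence $u_N\to u$ has $F_N(u_N)\to\cF_\tau(u)$.

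We use two published results.
\begin{itemize}
\item[(A)] \cite[Proposition 2.2]{ADM}. Let $\mu$ and $\mu_0\ge0$ be Radon measures. Outside one $\mu_0$-null set of points $x$, we have $\mu(x+sU)/\mu_0(x+sU)\to\frac{d\mu}{d\mu_0}(x)$ as $s\to0$, for every bounded open convex set $U\ni0$.
\item[(B)] \cite{BCG}. Let $u$ be a $BV$ function with finitely many values on a bounded Lipschitz domain. There are polygonal $u_j\to u$ in $L_1$, with values in the same finite set, and $C^1$ diffeomorphisms $f_j$ tending to the identity in $W^{1,\infty}$, such that $D(u\circ f_j)-Du_j\to0$ in total variation. In particular, jump energies with continuous densities converge.
\end{itemize}
The lower bound below follows the blow-up method of \cite{ADM,FM}.

\begin{theorem}\label{gamma}
Let $r\ge1$ and $\tau>0$, and assume $4^{L_N}/N\to\infty$. For every $1<p<\infty$, the functionals $F_N$ $\Gamma$-converge in $L_p(\T^2)$ to $\cF_\tau$. The function $\Phi$ is a norm. If $\|u_N\|_{L_2}$ and $F_N(u_N)$ are bounded, then a subsequence of $u_N$ converges in $L_p$ for all $p<2$.
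\end{theorem}

\begin{proof}
By \eqref{levels} and scaling, we may take $L=\log_2N$ and $\tau=1$. Write $\cF=\cF_1$. Let $F'$ and $F''$ be the lower and upper $\Gamma$-limits in $L_p$. Both are lower semicontinuous.

\emph{Step 1: compactness.} Let $F_N(u_N)$ be bounded, and take $v_N$ as in \eqref{vN}. Then $u_N-v_N\to0$ in $L_2$. For $M\ge1$, the variation $|DT_Mv_N|(\T^2)\le2MV(v_N)/N$ is bounded in $N$. If $u_N$ is bounded in $L_2$, then $\|v_N-T_Mv_N\|_{L_1}=O(1/M)$ uniformly in $N$. The compactness assertion follows from that of $BV$ in $L_1$.

Suppose instead that $F_N(u_N)$ is bounded and $u_N\to u$ in $L_p$. The same bound shows that all $T_Mu$ are in $BV$. Put $\Theta_M=T_{M+1}-T_M$. We claim that
\begin{equation}\label{tail}
|D\Theta_Mu|(\T^2)\to0\qquad(M\to\infty).
\end{equation}
Pass to a subsequence along which $v_N\to u$ in $L_1$ on almost every horizontal line. Let $V_N(y)$ be the sum of $\min(1,|\partial_1v_N|)$ on the line at height $y$. By Fatou's lemma, $k(y)=\liminf V_N(y)$ is integrable. The variation of $\Theta_Mu$ on the line is at most $2k(y)$.

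If $V_N(y)\le k(y)+1$, cut the line at the differences of modulus at least $1$. We see that the values of $v_N$ on it lie in at most $k(y)+2$ intervals of length $k(y)+1$. Along a further subsequence each interval converges or escapes to infinity. So $u$ is essentially bounded on almost every line, and $\Theta_Mu$ vanishes there for large $M$. Dominated convergence, applied in both coordinate directions, proves \eqref{tail}.

\emph{Step 2: the lower bound on jumps.} Let $u\in BV$, and let $u_N\to u$ with $\liminf F_N(u_N)<\infty$. Pass to a subsequence that attains this lower limit and along which $\mu_N$ converges weakly to some $\mu$. Let $\mu'=d\mu/d|Du|$. To prove $\mu(\T^2)\ge\cF(u)$, it suffices to bound $\mu'$ from below.

For $\cH^1$-almost every $x_0\in J_u$, take $\nu=\nu_u(x_0)$, $h=[u](x_0)$, and let $\zeta$ be the corresponding step. Then
\[
|Du|(x_0+Q_s)/s\to h,\qquad\int_{x_0+Q_s}|u-\zeta|=o(s^2).
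\]
By Fubini's theorem, $\int_{\partial(x_0+Q_s)}|u-\zeta|\,d\cH^1=o(s)$ along some sequence $s\to0$. Lemma \ref{compare} and (A) give $\mu'(x_0)\,h\ge g(h,\nu)$.

\emph{Step 3: the lower bound on the diffuse part.} At $|D^du|$-almost every $x_0$, the $|Du|$-measure of the ball of radius $s$ is $o(s)$, and it is bounded below by a positive multiple of $s^2$. Fix such a point at which (A) holds for $\mu$ and for $Du$. Let $\nu=\frac{dDu}{d|Du|}(x_0)$. Use orthonormal coordinates $(x,y)$ centered at $x_0$, with $\nu$ along the $y$-axis. Fix $0<\delta<\theta<1$ and put
\[
\Omega_s=(-s/2,s/2)\times(-\delta s/2,\delta s/2),\qquad\kappa_s=|Du|(\Omega_s).
\]
There is a sequence $s\to0$ with $\kappa_{\theta s}\ge\theta^3\kappa_s$, since otherwise $\kappa_s=O(s^3)$. We work along this sequence. By (A), $(|Du|-D_yu)(\Omega_s)=o(\kappa_s)$. By the Cauchy--Schwarz inequality, $|D_xu|(\Omega_s)=o(\kappa_s)$ as well.

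By slicing, choose $y^\pm$ with $\theta\delta s/2<\pm y^\pm<\delta s/2$ so that $u(\cdot,y^\pm)$ has variation $o(\kappa_s/s)$ in $\Omega_s$. The lower and upper slices are then uniformly within $o(\kappa_s/s)$ of constants, which we call $a$ and $a+h$. Next choose $x^\pm$ with $\theta s/2<\pm x^\pm<s/2$ so that $u(x^\pm,\cdot)$ has variation at most $C_\theta\kappa_s/s$ in $\Omega_s$. Avoiding null sets, we may assume that the four slices are the traces of $u$ and that they agree at the corners.

Let $\Omega=(x^-,x^+)\times(y^-,y^+)$ and $s'=x^+-x^-$. Then $D_yu(\Omega)=s'h+o(\kappa_s)$ and $\Omega_{\theta s}\subset\Omega\subset\Omega_s$. Hence
\[
(\theta^3-o(1))\kappa_s\le s'h\le(1+o(1))\kappa_s.
\]
In particular $h>0$ and $h\to0$. Let $\zeta$ be the step from $a$ to $a+h$ through the center of $\Omega$. The horizontal sides contribute $o(\kappa_s)$ to $\int_{\partial\Omega}|u-\zeta|\,d\cH^1$, and the vertical sides contribute at most $C_\theta\delta\kappa_s$. Lemmas \ref{compare} and \ref{density} give
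\[
\mu(\Omega_s)\ge s'h\,(\Phi(\nu)-o(1))-C_\theta\delta\kappa_s-o(\kappa_s).
\]
Thus $\mu'(x_0)\ge\theta^3\Phi(\nu)-C_\theta\delta$. Let $\delta\to0$ and then $\theta\to1$. With Step 2, this proves $F'\ge\cF$ on $BV$.

\emph{Step 4: the lower bound in general.} Let $S$ be a polygonal set and $a\in\R$. Replace $u_N$ by $a$ on $NS$. By \eqref{local}, this raises $e(u_N,x)$ by at most $C(1+\dist(x,N\partial S))^{-2}$. The sum of these terms is at most $CN\,{\rm Per}(S)+C_S\log N$. Hence
\begin{equation}\label{cut}
F'(u1_{S^c}+a1_S)\le F'(u)+C\,{\rm Per}(S).
\end{equation}
By polygonal approximation and lower semicontinuity, \eqref{cut} holds for all sets of finite perimeter.

Let $F'(u)<\infty$. By \eqref{tail} and the coarea formula, there are $M_j\to\infty$ such that the perimeters of $\{u>M_j\}$ and $\{u<-M_j\}$ tend to zero. Applying \eqref{cut} twice gives
\[
\cF(T_{M_j}u)\le F'(T_{M_j}u)\le F'(u)+o(1).
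\]
So $\cF(u)\le F'(u)$.

\emph{Step 5: the upper bound.} Lemma \ref{tile} gives $F''\le\cF$ for polygonal functions. By (B) and the continuity of $g$, this extends to $BV$ functions with finitely many values. To use (B) on the torus, apply it on $(-1,2)^2$. Then restrict to a period square whose boundary is $|Du|$-null and on which the traces converge along a subsequence. The extra jumps of the periodic extension have length tending to zero.

Let $u\in BV$ be bounded, and put $u_{\delta,t}=\delta\lfloor u/\delta+t\rfloor$ for $0<t<1$. For almost every $t$ this is a $BV$ function with finitely many values, and $|u_{\delta,t}-u|\le\delta$. Since $g(h,\nu)\le h\Phi(\nu)$, its energy outside $J_u$ is at most
\[
\delta\sum_{j\in\Z}\int_{\partial^*\{u\ge\delta(j-t)\}\setminus J_u}\Phi(\nu)\,d\cH^1,
\]
where $\nu$ is the normal of the reduced boundary. By the coarea formula, the average of this over $t$ is the first term of \eqref{F}. At a point of $J_u$, the jump of $u_{\delta,t}$ is at most $[u]+\delta$, and its average over $t$ is $[u]$. So the average energy on $J_u$ is at most
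\[
\int_{J_u}\min\big(g([u]+\delta,\nu_u),\,C[u]\big)\,d\cH^1.
\]
As $\delta\to0$, this tends to the second term of \eqref{F} by dominated convergence. Choose for each $\delta$ a $t$ that does no worse than the average. Lower semicontinuity gives $F''(u)\le\cF(u)$. For general $u\in L_p$, use $T_Mu\to u$.

Finally, $\cF$ is a $\Gamma$-limit, so it is lower semicontinuous. It equals $\int\Phi(\nabla u)$ on Lipschitz functions, and therefore $\Phi$ is convex. By Lemma \ref{density}, $\Phi$ is even and $\Phi(\nu)\ge c$. Hence $\Phi$ is a norm.
\end{proof}

\begin{remark}
Both the number of levels and the redundancy matter. If $4^{L_N}/N\to0$, samples of a smooth function satisfy $F_N=O(4^{L_N}/N)$, so the $\Gamma$-limit is identically zero. It is also zero for $N^{-1}D_\tau$ with $r=1$, because a dyadic step function has boundedly many nonzero coefficients in the Haar basis.
\end{remark}

\begin{remark}
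The limit regularizer $\frac\vrho2\cF_\tau$ charges diffuse variation with the weight $\sqrt{\lambda\vrho/2}$, and it charges an edge of height $h$ the amount $\lambda g(h/\tau,\nu)\le C\lambda$ per unit length. Let $u\in BV$. As $\tau\to\infty$, $\tau^{-1}\cF_\tau(u)$ tends to the total variation of $u$ in the norm $\Phi$. As $\tau\to0$, $\tau^{-2}\cF_\tau(u)$ tends to $\int_{J_u}g(\infty,\nu_u)\,d\cH^1$ if $D^du=0$, and to infinity otherwise. In this sense, increasing $\vrho$ in the PD method leads from an ROF model to a Potts model.
\end{remark}

\subsection{Convergence of the Minimizers}

Theorem \ref{gamma} has the following consequences for restored images.

\begin{corollary}\label{minimizers}
Let $A$ be a bounded linear map from $L_2(\T^2)$ to a Hilbert space, and let $4^{L_N}/N\to\infty$. Assume that either
\begin{itemize}
\item[(i)] $\cY=L_2$ and $A$ is bounded below, or
\item[(ii)] $\cY$ is a closed ball of $L_2$ centered at $0$, with positive radius.
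\end{itemize}
Let $u_N$ minimize $\frac12\|Au-f\|^2+\frac\vrho2F_N(u)$ over $\cY$. Then the minimum values converge to
\begin{equation}\label{limprob}
\min_{u\in\cY}\ \frac12\|Au-f\|^2+\frac\vrho2\cF_\tau(u).
\end{equation}
Every subsequence of $u_N$ has a further subsequence that converges, in $L_p$ for all $p<2$, to a solution of \eqref{limprob}.

In case {\rm(i)}, let $u_0\in BV$ have finitely many values, and let $u^h$ solve \eqref{limprob} with $f=A(hu_0)$. Then $\|u^h-hu_0\|_{L_2}\to0$ as $h\to\infty$.
\end{corollary}

\begin{proof}
Comparison with $u=0$ bounds $F_N(u_N)$ and $\|u_N\|_{L_2}$. A subsequence therefore converges in $L_p$ for $p<2$, and weakly in $L_2$, to some $u\in\cY$. The data term is weakly lower semicontinuous, and Theorem \ref{gamma} with $p=3/2$ bounds the regularizer from below. For any competitor in $\cY$, Theorem \ref{gamma} with $p=2$ provides a recovery sequence. In case (ii), multiply it by factors $\theta_N\le1$ tending to $1$ so that it stays in $\cY$. This does not increase $F_N$. The first two assertions follow.

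For the last one, put $\cF_*=\sup_H\cF_\tau(Hu_0)$, which is finite because $g$ is bounded. Comparison with $hu_0$ gives
\[
\|A(u^h-hu_0)\|^2\le\vrho\big(\cF_*-\cF_\tau(u^h)\big).
\]
In particular $u^h/h\to u_0$ in $L_2$. For $h\ge H$ we have $\cF_\tau(u^h)\ge\cF_\tau(Hu^h/h)$. By lower semicontinuity, $\liminf_h\cF_\tau(u^h)\ge\cF_\tau(Hu_0)$ for every $H$. So the right-hand side above tends to zero.
\end{proof}

For comparison, ROF denoising with a fixed parameter lowers the contrast of a bright disc by an amount that does not decrease as the disc gets brighter \cite{Me}.

\section{Conclusion}

We have identified the regularity imposed by the penalty function of the $\ell_0$ framelet model of \cite{ZDL}, for periodic two-dimensional images, B-spline framelets and level weights $4^{-l}$. With enough levels it acts as total variation on shading and weak edges, and as edge length on strong ones. This gives a precise form to the balance of smoothness and sharpness reported in \cite{ZDL}. The same estimates show that, for orders at least two, counting large framelet coefficients characterizes $BV$.

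Our results concern a finite penalty parameter. They do not assert that the BCD method finds global minimizers. The densities $\Phi$ and $g$ are given by a cell problem and not in closed form. Box constraints are covered by Corollary \ref{convex} but not by the limit theorems.

\end{document}
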